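\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hb}{\mathcal{H}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\innp}[1]{\langle #1\rangle}

\begin{document}

\title[A short proof of the Berry--Ess\'een bound for fOU]{A Short Proof of the Improved Berry--Ess\'een Bound for Drift Estimation of Fractional Ornstein--Uhlenbeck Processes with $H<\frac12$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
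Let $H\in(0,\frac12)$ and $\theta>0$. Chen and Gu (2022) showed that the squared norm of $e^{-\theta|t-s|}\1_{\{0\le s,t\le T\}}$, in the tensor square of the Hilbert space of fractional Brownian motion, has an asymptote as $T\to\infty$. They deduced Berry--Ess\'een bounds of order $T^{-1/2}$ for the least squares and moment estimators of the drift of a fractional Ornstein--Uhlenbeck process started at zero and observed on $[0,T]$. We give short proofs of both theorems. A known identity writes the kernel as a superposition of tensor squares, so its norm can be read off from the covariance of the process, without singular multiple integrals. The two Berry--Ess\'een bounds then follow together from the classical inequality for sums of independent random variables.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $H\in(0,\frac12)$ and $\theta>0$. We write $B$ for a fractional Brownian motion with Hurst parameter $H$, and $\Hb$ for its Hilbert space on $[0,T]$. Our purpose is to give short proofs of the two main theorems of Chen and Gu \cite{CG}. The first concerns the norm in $\Hb^{\otimes2}$ of
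\begin{equation*}
f_T(t,s)=e^{-\theta|t-s|}\1_{\{0\le s,t\le T\}}.
\end{equation*}
The second concerns the estimation of $\theta$ from the fractional Ornstein--Uhlenbeck process
\begin{equation}\label{ou}
\mathrm{d}X_t=-\theta X_t\dif t+\mathrm{d}B_t,\qquad X_0=0,\qquad 0\le t\le T.
\end{equation}

Put $S_T=\int_0^TX_t^2\dif t$ and
\begin{equation}\label{sigma}
m=H\Gamma(2H),\qquad
\sigma_H^2=(4H-1)+\frac{2\Gamma(2-4H)\Gamma(4H)}{\Gamma(2H)\Gamma(1-2H)}.
\end{equation}
The least squares estimator and the moment estimator of \cite{HN,HNZ} are
\begin{equation}\label{est}
\hat\theta_T=\theta-\frac{\int_0^TX_t\dif B_t}{S_T}=\theta-\frac{I_2(f_T)}{2S_T},
\qquad
\tilde\theta_T=\Big(\frac{S_T}{mT}\Big)^{-\frac1{2H}}.
\end{equation}
Here $I_2$ is the double Wiener--It\^o integral. As in \cite{HNZ,CL,CG}, the stochastic integral is a divergence, that is, the double integral of the symmetrization $\frac12f_T$ of $e^{-\theta(t-s)}\1_{\{0\le s\le t\le T\}}$. (For $H\le\frac14$ this is a divergence in the extended sense; see \cite{LN} and the discussion in \cite{AACZ}.)

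Hu, Nualart and Zhou \cite{HNZ} proved that both estimators are asymptotically normal, and found the limit of $\|f_T\|^2_{\Hb^{\otimes2}}/T$. Chen and Li \cite{CL} bounded the Kolmogorov distance for $\hat\theta_T$ by a multiple of $T^{-\min\{1/2,\,1-2H\}}$. Chen and Gu reached the rate $T^{-1/2}$ for every $H<\frac12$ by means of the following result.

\begin{theorem}[{\cite[Theorem 1.1 and Remark 1.2]{CG}}]\label{thm1}
Let $H\in(0,\frac12)$ and $\theta>0$. There is a real number $b_H$, depending only on $H$, such that
\begin{equation}\label{asymptote}
\lim_{T\to\infty}\Big(\|f_T\|^2_{\Hb^{\otimes2}}-2(H\Gamma(2H))^2\sigma_H^2\,\theta^{1-4H}\,T\Big)=\theta^{-4H}b_H.
\end{equation}
In particular, the difference in \eqref{asymptote} is bounded for large $T$.
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}
\item The powers of $\theta$ are absent from the statement in \cite{CG}, whose proof is written for $\theta=1$. They are forced by the scaling relation \eqref{scaling}. A formula for $b_H$ is given in \eqref{intercept}.
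\item The proof in \cite{CG} develops an inner product formula for functions of bounded variation, splits a fourfold singular integral into nine blocks, and finds an asymptote for each. The slope is then identified through \cite{HNZ}. Alazemi, Alsenafi, Chen and Zhou \cite{AACZ} later found a simpler inner product formula. Their Proposition 1.2, which allows a complex drift, gives a bounded remainder when $H\in(\frac14,\frac12)$. It too rests on fourfold singular integrals, among which terms of orders $T^{4H}$ and $T^{4H-1}$ have to cancel.
\end{enumerate}
\end{remark}

Let $\Phi$ be the standard normal distribution function.

\begin{theorem}[{\cite[Theorem 1.3]{CG}}]\label{thm2}
Let $H\in(0,\frac12)$ and $\theta>0$. There is a constant $C_{\theta,H}$ such that, for all large $T$,
\begin{align*}
\sup_{z\in\R}\bigg|P\bigg(\sqrt{\frac{T}{\theta\sigma_H^2}}\,(\hat\theta_T-\theta)\le z\bigg)-\Phi(z)\bigg|&\le\frac{C_{\theta,H}}{\sqrt T},\\
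\sup_{z\in\R}\bigg|P\bigg(\sqrt{\frac{4H^2T}{\theta\sigma_H^2}}\,(\tilde\theta_T-\theta)\le z\bigg)-\Phi(z)\bigg|&\le\frac{C_{\theta,H}}{\sqrt T}.
\end{align*}
\end{theorem}

\begin{remark}
In \cite{CG}, the passage from Theorem \ref{thm1} to Theorem \ref{thm2} relies on the Malliavin--Stein bound for ratios of Kim and Park \cite{KP}, on a contraction estimate from \cite{HNZ}, and on a separate argument for $\tilde\theta_T$. None of these is used here. For either estimator, clearing the denominator leaves an inequality for one weighted sum of independent chi-square variables, and the classical Berry--Ess\'een inequality applies to that sum. Clearing the denominator is an old device; for $H=\frac12$ see, for example, \cite{Bi}.
\end{remark}

Both proofs start from the following decomposition.

\begin{proposition}\label{key}
Let $\theta=1$, $r(s,t)=\E[X_sX_t]$ and $\phi_t(u)=e^{-(t-u)}\1_{[0,t]}(u)$. Define elements of $\Hb^{\odot2}$ by
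\[
g_T=\int_0^T\phi_t\otimes\phi_t\dif t,\qquad h_T=\phi_T\otimes\phi_T.
\]
Then
\begin{equation}\label{decomp}
f_T=2g_T+h_T,\qquad S_T=\E S_T+I_2(g_T),
\end{equation}
and, in $\Hb^{\otimes2}$,
\begin{equation}\label{gram}
\begin{gathered}
\|g_T\|^2=\int_{[0,T]^2}r(s,t)^2\dif s\dif t,\\
\innp{g_T,h_T}=\int_0^Tr(t,T)^2\dif t,\qquad \|h_T\|=r(T,T).
\end{gathered}
\end{equation}
\end{proposition}

\begin{remark}
The identities \eqref{decomp} are known. They are the kernel form of the It\^o formula by which Hu and Nualart \cite{HN} relate the two estimators, and in \cite{CKL,CL} they serve to transfer estimates from $f_T$ to $g_T$. We use them in the opposite direction, since $g_T$ is the easier kernel. This puts $f_T$ within reach of the comparison with the stationary solution that is customary for moment estimators; see Sottinen and Viitasaari \cite{SV}, Douissi, Es-Sebaiy, Kerchev and Nourdin \cite{DEKN}, and more recently Douissi \cite{Do}.
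\end{remark}

Section \ref{sec2} recalls some standard facts and proves Proposition \ref{key}. Section \ref{sec3} proves the two theorems. To keep the paper self-contained, the appendix derives the known properties of the stationary covariance that we use. The letter $C$ and the constants implied by $O(\cdot)$ depend only on $H$.

\section{Preliminaries and proof of the decomposition formula}\label{sec2}

\subsection{Preliminaries}
We may take $B$ to be defined on $\R$, with $B_0=0$ and $\E(B_t-B_s)^2=|t-s|^{2H}$. The space $\Hb$ is the completion of the step functions on $[0,T]$ for the norm that makes $\1_{[0,t]}\mapsto B_t$ extend to a linear isometry $\varphi\mapsto B(\varphi)$ into $L^2(\Omega)$. As $H<\frac12$, it is continuously embedded in $L^2([0,T])$ \cite[Section 5.1]{Nu}. Hence $\Hb^{\otimes2}$ is continuously embedded in $L^2([0,T]^2)$, and in this way its elements are functions of two variables. On the symmetric subspace $\Hb^{\odot2}$, the integral $I_2$ is the bounded linear map into $L^2(\Omega)$ determined by
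\begin{equation}\label{I2}
I_2(\varphi\otimes\varphi)=B(\varphi)^2-\E B(\varphi)^2.
\end{equation}

Norms and inner products without a subscript are those of $\Hb^{\otimes2}$. Each $q\in\Hb^{\odot2}$ is also a self-adjoint Hilbert--Schmidt operator on $\Hb$, through $(\varphi\otimes\varphi)\psi=\innp{\varphi,\psi}_\Hb\,\varphi$. Its operator norm satisfies $\|q\|_{\op}\le\|q\|$.

The classical Berry--Ess\'een inequality \cite[Section XVI.5, Theorem 2]{Fe} says that independent centered variables $\eta_i$ with $v^2=\sum_i\E\eta_i^2\in(0,\infty)$ satisfy
\begin{equation}\label{BE}
\sup_{u\in\R}\Big|P\Big(\sum_i\eta_i\le u\Big)-\Phi(u/v)\Big|\le\frac{6}{v^3}\sum_i\E|\eta_i|^3.
\end{equation}
It passes from finite sums to series by convergence in law. The usual diagonalization of a double integral \cite[Section 2.7.4]{NP} gives the following consequence.

\begin{lemma}\label{chaos}
If $0\ne q\in\Hb^{\odot2}$ and $v=\sqrt2\,\|q\|$, then
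\[
\sup_{u\in\R}\big|P(-I_2(q)\le u)-\Phi(u/v)\big|\le C\,\frac{\|q\|_{\op}}{v}.
\]
\end{lemma}

\begin{proof}
By the spectral theorem, $q=\sum_i\lambda_i\,e_i\otimes e_i$ with orthonormal $e_i$. By \eqref{I2}, $-I_2(q)$ is the sum of the independent variables $\eta_i=\lambda_i(1-B(e_i)^2)$. We have $\sum_i\E\eta_i^2=2\sum_i\lambda_i^2=v^2$ and $\sum_i\E|\eta_i|^3\le C\sum_i|\lambda_i|^3\le C\|q\|_{\op}v^2$. Now apply \eqref{BE}.
\end{proof}

We shall also use the following consequence of the mean value theorem:
\begin{equation}\label{Phi}
|\Phi(az)-\Phi(z)|\le|a-1|\,|z|\,e^{-z^2/8},\qquad a\ge\tfrac12,\ z\in\R.
\end{equation}

Finally, $X'_t=\theta^HX_{t/\theta}$ solves \eqref{ou} on $[0,\theta T]$ with drift parameter $1$ and with the fractional Brownian motion $B'_t=\theta^HB_{t/\theta}$. Mark the objects attached to $X'$ with a prime. Then $I_2'(f'_{\theta T})=\theta^{2H}I_2(f_T)$ and $S'_{\theta T}=\theta^{1+2H}S_T$, so
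\begin{equation}\label{scaling}
\|f_T\|^2=\theta^{-4H}\|f'_{\theta T}\|^2,\qquad
\hat\theta_T=\theta\,\hat\theta'_{\theta T},\qquad
\tilde\theta_T=\theta\,\tilde\theta'_{\theta T}.
\end{equation}
Both theorems therefore reduce to the case $\theta=1$, \emph{which we assume from now on}.

\subsection{The decomposition formula}

\begin{proof}[Proof of Proposition \ref{key}]
We have
\begin{equation}\label{sol}
X_t=B_t-\int_0^te^{s-t}B_s\dif s,\qquad
\phi_t=\1_{[0,t]}-\int_0^te^{s-t}\1_{[0,s]}\dif s.
\end{equation}
Thus $t\mapsto\phi_t$ is a continuous curve in $\Hb$, $X_t=B(\phi_t)$, and $g_T$ exists as a Bochner integral in $\Hb^{\odot2}$. This integral commutes with the embedding into $L^2([0,T]^2)$, so for almost all $(u,v)\in[0,T]^2$,
\[
2g_T(u,v)=2\int_{u\vee v}^Te^{u+v-2t}\dif t=e^{-|u-v|}-e^{u+v-2T}=f_T(u,v)-h_T(u,v).
\]
Integrating $I_2(\phi_t\otimes\phi_t)=X_t^2-\E X_t^2$ over $[0,T]$ gives the second identity in \eqref{decomp}. The formulas \eqref{gram} follow from $\innp{\phi_s\otimes\phi_s,\phi_t\otimes\phi_t}=\innp{\phi_s,\phi_t}_\Hb^2=r(s,t)^2$.
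\end{proof}

\section{Proof of the main theorems}\label{sec3}

Since $B$ has stationary increments, the process
\begin{equation}\label{Y}
Y_t=\int_0^\infty e^{-u}(B_t-B_{t-u})\dif u=B_t-\int_{-\infty}^te^{s-t}B_s\dif s
\end{equation}
is stationary. By Lemma \ref{cov}, its covariance $\rho(t)=\E[Y_tY_0]$ satisfies
\begin{equation}\label{rho}
|\rho(t)|\le\rho(0)=m,\qquad |\rho(t)|\le C|t|^{2H-2},\qquad 2\int_\R\rho(t)^2\dif t=m^2\sigma_H^2.
\end{equation}
In particular $\sigma_H^2>0$. Because $H<\frac12$, both $\rho(t)$ and $|t|\rho(t)^2$ are integrable on $\R$. Comparing \eqref{sol} with \eqref{Y} gives $X_t=Y_t-e^{-t}Y_0$, and so for $s,t\ge0$,
\begin{equation}\label{r}
r(s,t)=\rho(t-s)-k(s,t),\qquad k(s,t)=e^{-s}\rho(t)+e^{-t}\rho(s)-me^{-s-t}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}]
The functions $\rho$ and $k$ are bounded, and $k$ is integrable on $[0,\infty)^2$. Hence
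\[
D(s,t):=r(s,t)^2-\rho(t-s)^2=k(s,t)\big(k(s,t)-2\rho(t-s)\big)
\]
is integrable on $[0,\infty)^2$. Also,
\[
\int_{[0,T]^2}\rho(t-s)^2\dif s\dif t=\int_\R\big(T-\min\{|u|,T\}\big)\rho(u)^2\dif u.
\]
By \eqref{gram}, \eqref{rho} and dominated convergence, as $T\to\infty$,
\begin{equation}\label{lim1}
\|g_T\|^2-\tfrac12m^2\sigma_H^2T\longrightarrow
\ell_H:=\int_{[0,\infty)^2}D(s,t)\dif s\dif t-\int_\R|u|\rho(u)^2\dif u.
\end{equation}
It is clear from \eqref{r} that $k(\cdot,T)\to0$ in $L^2([0,\infty))$ and that $k(T,T)\to0$. So \eqref{gram} also gives
\begin{equation}\label{lim2}
\innp{g_T,h_T}\longrightarrow\int_0^\infty\rho(u)^2\dif u=\tfrac14m^2\sigma_H^2,\qquad \|h_T\|\longrightarrow m.
\end{equation}
Since $\|f_T\|^2=4\|g_T\|^2+4\innp{g_T,h_T}+\|h_T\|^2$, we obtain \eqref{asymptote} with
\begin{equation}\label{intercept}
b_H=4\ell_H+m^2(\sigma_H^2+1).
\end{equation}
This proves the theorem.
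\end{proof}

\begin{remark}
By \eqref{decomp} and \eqref{lim2}, $\innp{f_T,h_T}\to m^2(1+\frac12\sigma_H^2)$. The boundedness of this inner product is Proposition 1.5 of \cite{CG}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm2}]
\textbf{Step 1.} We show that for large $T$, uniformly in $c\in[0,1]$ and $u\in\R$,
\begin{equation}\label{unif}
P\big(-I_2(g_T+ch_T)\le u\big)=\Phi\Big(\frac{u}{m\sigma_H\sqrt T}\Big)+O(T^{-1/2}).
\end{equation}
By \eqref{r} and the integrability of $\rho$, the number $K=\sup_{t\ge0}\int_0^\infty|r(s,t)|\dif s$ is finite. Let $\psi\in\Hb$ and $w(t)=\innp{\phi_t,\psi}_\Hb$, so that $g_T\psi=\int_0^Tw(t)\phi_t\dif t$. Using $2|w(s)w(t)|\le w(s)^2+w(t)^2$, as in Schur's test, we get
\[
\|g_T\psi\|_\Hb^2=\int_{[0,T]^2}w(s)w(t)r(s,t)\dif s\dif t
\le K\int_0^Tw(t)^2\dif t=K\innp{g_T\psi,\psi}_\Hb.
\]
Thus $\|g_T\|_{\op}\le K$. Together with \eqref{lim1} and \eqref{lim2}, this shows that $q=g_T+ch_T$ satisfies
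\[
\|q\|_{\op}=O(1),\qquad v^2:=2\|q\|^2=m^2\sigma_H^2T+O(1),
\]
uniformly in $c\in[0,1]$. Now \eqref{unif} follows from Lemma \ref{chaos} and from \eqref{Phi} with $a=m\sigma_H\sqrt T/v=1+O(T^{-1})$.

\smallskip
\textbf{Step 2.} Let $(\theta_T^*,p)$ be either $(\hat\theta_T,1)$ or $(\tilde\theta_T,2H)$. Let $F_T$ be the distribution function of $p\sqrt T(\theta_T^*-1)/\sigma_H$, so that
\[
F_T(z)=P(\theta_T^*\le1+x),\qquad x=\frac{\sigma_Hz}{p\sqrt T}.
\]
We must show that $F_T(z)-\Phi(z)=O(T^{-1/2})$ uniformly in $z$. Suppose first that $|x|\le\frac13$. As $S_T>0$ almost surely, \eqref{est} and \eqref{decomp} give
\begin{align*}
\hat\theta_T\le1+x&\iff-I_2\Big(g_T+\frac{h_T}{2(1+x)}\Big)\le\big(1-(1+x)^{-1}\big)\E S_T,\\
\tilde\theta_T\le1+x&\iff-I_2(g_T)\le\E S_T-mT(1+x)^{-2H}.
\end{align*}
Moreover $|\E S_T-mT|\le\int_0^\infty|k(t,t)|\dif t\le3m$. Both events are therefore of the form in \eqref{unif}, with $c\in[0,1]$ and $u=mT\big(1-(1+x)^{-p}\big)+O(1)$.

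By the mean value theorem, $1-(1+x)^{-p}=apx$, where $a=(1+y)^{-p-1}$ for some $y$ between $0$ and $x$. Since $0<p\le1$, we have $a\ge\frac9{16}$ and $|a-1|\le C|x|\le C|z|/\sqrt T$. Also $u/(m\sigma_H\sqrt T)=az+O(T^{-1/2})$. As $\Phi$ is Lipschitz, \eqref{unif} and \eqref{Phi} yield
\[
|F_T(z)-\Phi(z)|\le\frac C{\sqrt T}+|\Phi(az)-\Phi(z)|
\le\frac{C}{\sqrt T}\big(1+z^2e^{-z^2/8}\big)=O(T^{-1/2}).
\]

\smallskip
\textbf{Step 3.} Step 2 covers $|z|\le z_T:=p\sqrt T/(3\sigma_H)$. For $z>z_T$, monotonicity and Step 2 give
\[
|F_T(z)-\Phi(z)|\le\max\{1-F_T(z_T),\,1-\Phi(z_T)\}\le1-\Phi(z_T)+\frac{C}{\sqrt T}=O(T^{-1/2}).
\]
For $z<-z_T$, use $\max\{F_T(-z_T),\Phi(-z_T)\}$ in the same way.
\end{proof}

\section{Appendix: The stationary covariance}

The facts below are known. The decay of $\rho$ and its spectral representation are in Cheridito, Kawaguchi and Maejima \cite{CKM}, and a form of \eqref{second} appears in Garnier and S{\o}lna \cite{GS}.

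\begin{lemma}\label{cov}
The covariance $\rho$ of the process \eqref{Y} satisfies \eqref{rho}.
\end{lemma}

\begin{proof}
Integrate the identity
\[
2\E\big[(B_t-B_{t-u})(B_0-B_{-v})\big]=|t+v|^{2H}+|t-u|^{2H}-|t+v-u|^{2H}-|t|^{2H}
\]
against $e^{-u-v}\dif u\dif v$ on $[0,\infty)^2$. Under this measure $v-u$ has density $\frac12e^{-|w|}$, so
\begin{equation}\label{second}
\rho(t)=\frac14\int_0^\infty e^{-w}\big(|t+w|^{2H}+|t-w|^{2H}-2|t|^{2H}\big)\dif w.
\end{equation}
Hence $\rho(0)=\frac12\Gamma(2H+1)=m$, and $|\rho|\le m$ by the Cauchy--Schwarz inequality.

The bracket in \eqref{second} is at most $Cw^2|t|^{2H-2}$ in absolute value. For $w\le|t|/2$ this is Taylor's formula. For $w>|t|/2$ its absolute value is at most $2w^{2H}\le2w^2(|t|/2)^{2H-2}$. Thus $|\rho(t)|\le C|t|^{2H-2}$.

Next, insert into \eqref{second} the classical integral
\[
|t|^{2H}=2\kappa\int_\R\frac{1-\cos t\xi}{|\xi|^{1+2H}}\dif\xi,\qquad\kappa=\frac{m\sin\pi H}{\pi}.
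\]
The bracket becomes $4\kappa\int_\R\cos(t\xi)(1-\cos w\xi)|\xi|^{-1-2H}\dif\xi$. Since $\int_0^\infty e^{-w}(1-\cos w\xi)\dif w=\xi^2/(1+\xi^2)$, Fubini's theorem gives
\[
\rho(t)=\kappa\int_\R e^{it\xi}\,\frac{|\xi|^{1-2H}}{1+\xi^2}\dif\xi.
\]
By Plancherel's theorem and the beta integral,
\[
\frac2{m^2}\int_\R\rho(t)^2\dif t
=\frac{4\pi\kappa^2}{m^2}\int_\R\frac{|\xi|^{2-4H}}{(1+\xi^2)^2}\dif\xi
=\frac{4\sin^2\pi H}{\pi}\,\Gamma\big(\tfrac32-2H\big)\Gamma\big(\tfrac12+2H\big).
\]
For $H\ne\frac14$, the reflection formula $\Gamma(s)\Gamma(1-s)=\pi/\sin\pi s$ shows that the last expression and the number $\sigma_H^2$ in \eqref{sigma} equal, respectively,
\[
(1-4H)\,\frac{2\sin^2\pi H}{\cos2\pi H}
\qquad\text{and}\qquad
(1-4H)\Big(\frac1{\cos2\pi H}-1\Big).
\]
These coincide. Both gamma expressions are continuous in $H$, so they also agree at $H=\frac14$.
\end{proof}

\begin{thebibliography}{99}

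\bibitem{AACZ} F. Alazemi, A. Alsenafi, Y. Chen and H. Zhou, \emph{Parameter estimation for the complex fractional Ornstein--Uhlenbeck processes with Hurst parameter $H\in(0,\frac12)$}, arXiv:2406.18004 (2024).

\bibitem{Bi} J. P. N. Bishwal, \emph{Sharp Berry--Esseen bound for the maximum likelihood estimator in the Ornstein--Uhlenbeck process}, Sankhy\=a Ser. A \textbf{62} (2000), 1--10.

\bibitem{CG} Y. Chen and X. Gu, \emph{An improved Berry--Ess\'een bound of least squares estimation for fractional Ornstein--Uhlenbeck processes}, arXiv:2210.00420 (2022).

\bibitem{CKL} Y. Chen, N. Kuang and Y. Li, \emph{Berry--Ess\'een bound for the parameter estimation of fractional Ornstein--Uhlenbeck processes}, Stoch. Dyn. \textbf{20} (2020), 2050023.

\bibitem{CL} Y. Chen and Y. Li, \emph{Berry--Ess\'een bound for the parameter estimation of fractional Ornstein--Uhlenbeck processes with the Hurst parameter $H\in(0,\frac12)$}, Comm. Statist. Theory Methods \textbf{50} (2021), 2996--3013.

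\bibitem{CKM} P. Cheridito, H. Kawaguchi and M. Maejima, \emph{Fractional Ornstein--Uhlenbeck processes}, Electron. J. Probab. \textbf{8} (2003), no. 3, 1--14.

\bibitem{Do} S. Douissi, \emph{Berry--Ess\'een bounds for fractional Vasicek-type processes: continuous and high-frequency regimes}, arXiv:2611.23985 (2026).

\bibitem{DEKN} S. Douissi, K. Es-Sebaiy, G. Kerchev and I. Nourdin, \emph{Berry--Esseen bounds of second moment estimators for Gaussian processes observed at high frequency}, Electron. J. Stat. \textbf{16} (2022), 636--670.

\bibitem{Fe} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.

\bibitem{GS} J. Garnier and K. S{\o}lna, \emph{Correction to Black--Scholes formula due to fractional stochastic volatility}, SIAM J. Financial Math. \textbf{8} (2017), 560--588.

\bibitem{HN} Y. Hu and D. Nualart, \emph{Parameter estimation for fractional Ornstein--Uhlenbeck processes}, Statist. Probab. Lett. \textbf{80} (2010), 1030--1038.

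\bibitem{HNZ} Y. Hu, D. Nualart and H. Zhou, \emph{Parameter estimation for fractional Ornstein--Uhlenbeck processes of general Hurst parameter}, Stat. Inference Stoch. Process. \textbf{22} (2019), 111--142.

\bibitem{KP} Y. T. Kim and H. S. Park, \emph{Optimal Berry--Esseen bound for statistical estimations and its application to SPDE}, J. Multivariate Anal. \textbf{155} (2017), 284--304.

\bibitem{LN} J. A. Le\'on and D. Nualart, \emph{An extension of the divergence operator for Gaussian processes}, Stochastic Process. Appl. \textbf{115} (2005), 481--492.

\bibitem{NP} I. Nourdin and G. Peccati, \emph{Normal Approximations with Malliavin Calculus}, Cambridge University Press, 2012.

\bibitem{Nu} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.

\bibitem{SV} T. Sottinen and L. Viitasaari, \emph{Parameter estimation for the Langevin equation with stationary-increment Gaussian noise}, Stat. Inference Stoch. Process. \textbf{21} (2018), 569--601.

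\end{thebibliography}

\end{document}
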